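# Optimal Surrogate Regret Bounds for Arbitrary Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A surrogate regret bound turns a guarantee for the loss one minimizes into a guarantee for the loss one cares about. Frongillo and Waggoner proved that this bound is linear for consistent polyhedral surrogates, and no better than a square root for smooth, locally strongly convex ones. We determine the best bound for every surrogate. It is an explicit function of the two Bayes risks, and one randomized link attains it at all accuracies. In particular, a linear bound with constant $\alpha$ is achievable exactly when $\alpha$ times the surrogate Bayes risk, minus the target Bayes risk, is concave. For convex surrogates on $\mathbb R^d$, a deterministic link loses a factor of at most $d+1$, which is tight. We also prove a linear-or-square-root dichotomy for piecewise quadratic Bayes risks, and treat infinite report and label sets.

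## 1 Introduction

Many prediction problems are specified by a target loss $\ell$ that is too hard to minimize directly. The learner therefore fits a hypothesis $h$ to a surrogate loss $L$, and converts its predictions to target predictions with a link $\psi$. The cost of this conversion is measured by a *regret transfer function* $\zeta$, in a bound of the form

$$\mathrm{Regret}_\ell(\psi\circ h)\le \zeta\big(\mathrm{Regret}_L(h)\big)\qquad\text{for all hypotheses and data distributions.}\tag{1}$$

Frongillo and Waggoner [7] proved two general results for discrete targets. If $L$ is polyhedral and $(L,\psi)$ is consistent, then $\zeta$ can be taken linear. If $L$ is smooth and locally strongly convex, then $\zeta(\epsilon)=\Omega(\sqrt\epsilon)$. Smooth surrogates with linear bounds have since been constructed [4, 13], so polyhedrality is not the dividing line. Which surrogates, then, have a linear bound, and with what constant? More generally, what is the best $\zeta$ for a given surrogate, and which link achieves it?

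Our first result answers the general question. Let $\underline L$ and $\underline\ell$ be the Bayes risks, and let $D_L$ and $D_\ell$ be the Bregman divergences of $-\underline L$ and $-\underline\ell$. Let $\zeta^*$ be the least continuous, concave, nondecreasing function such that
$$D_\ell(p,q)\le\zeta^*(D_L(p,q))$$
for all label distributions $p$, and all full-support $q$ at which both Bayes risks are differentiable.

**Theorem 1 (Optimal bound for any surrogate).** *Let $L$ be any surrogate on $n$ labels. Some randomized link satisfies (1) with $\zeta=\zeta^*$, and every regret transfer guaranteed by any link is pointwise at least $\zeta^*$. Some deterministic link satisfies (1) with $\zeta(\epsilon)=\zeta^*(m\epsilon)$, where $m=n$ in general and $m=\min(n,d+1)$ if $L$ is convex on $\mathbb R^d$.*

The surrogate need not be convex or continuous, and it need not have minimizers. A consistent link exists exactly when $\zeta^*(0)=0$. The optimal link is also optimal for each data distribution separately, in a sense made precise in Theorem 5.

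Specializing to linear $\zeta$ replaces the sufficient condition of [7] by a characterization.

**Theorem 2 (Characterization of linear bounds).** *Some randomized link satisfies (1) with $\zeta(\epsilon)=\alpha\epsilon$ if and only if $\alpha\underline L-\underline\ell$ is concave. In that case, a deterministic link achieves the constant $m\alpha$. For every $d$, the factor $d+1$ is necessary for some polyhedral surrogate on $\mathbb R^d$.*

For instance, every polyhedral surrogate has a deterministic link with constant $d+1$ for the loss it embeds. The explicit constant in [7] involves Hoffman constants, and is not bounded by any function of $d$.

Frongillo and Waggoner also remark that known transfers tend to be linear or square-root. We prove this dichotomy for a class containing the polyhedral, least-squares, binary Huber and sparsemax surrogates.

**Theorem 3 (Linear or square root).** *If $\ell$ is discrete, $\underline L$ is piecewise quadratic, and $L$ has a consistent link, then $\zeta^*(\epsilon)$ is either $\Theta(\epsilon)$ or $\Theta(\sqrt\epsilon)$ as $\epsilon\to0$.*

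It is not enough for the loss itself to be piecewise quadratic: we give a sum of hinges and squares with $\zeta^*(\epsilon)=\Theta(\epsilon^{2/3})$.

We prove Theorem 1 in Sections 3 and 4, and derive the other results in Section 5. There we also take up the question in [7] about infinite label sets. For convex surrogates, Theorems 1 and 2 carry over, although a consistent polyhedral surrogate may then have no linear bound.

### 1.1 Literature on optimal regret bounds

For binary margin losses, Zhang [21] gave regret bounds, and Bartlett, Jordan and McAuliffe [2] found the optimal bound for the sign link. Steinwart [19] reduces the problem for a fixed link to a conditional calibration function. The closest precedent for our formula is due to Nowak-Vila, Bach and Rudi [14, Theorem 4.3]. They express the calibration function of the plug-in link as a Bregman divergence between sets. They assume that the regret of every surrogate report is a Bregman divergence of a strictly convex, differentiable potential, which excludes hinge-type losses. We need no such representation, and we optimize over links.

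Square-root lower bounds beyond [7] appear in Mao, Mohri and Zhong [12] for smooth classification losses, and in Bao and Takatsu [1] for proper losses. Khurana et al. [11] characterize the existence of a calibrated link for differentiable, strongly convex surrogates.

On linear bounds, the closest work is by Cao, Bao, Feng and An [4]. They build smooth Fenchel–Young losses whose Bayes risk is the target Bayes risk plus a concave function. They prove a linear bound for a mixture of target reports, and then round a sparse mixture to its heaviest report. This establishes the "if" direction of Theorem 2 for their losses, and we borrow their rounding step. Theorem 2 shows that this form of Bayes risk suffices for every surrogate and is also necessary. Mohri and Zhong [13] give explicit smooth losses with linear bounds.

Finally, comparisons of Bayes risks arise in neighboring problems. Gopalan, Prabhakaran and Tankala [8] use them to characterize when, after randomized rounding, one loss dominates another on every label. Domination of losses and of regrets coincide when $\underline L=\underline\ell$, so the randomized constant $1$ in that case follows from their work. In economics, convexity of a difference of value functions characterizes when one decision maker values information more than another; see Whitmeyer [20] and De Lara [5]. That is the same condition as in Theorem 2.

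## 2 Preliminaries

**Target problems.** Features lie in a standard Borel space $\mathcal X$ with at least three points. Until Section 5.4, labels lie in a finite set $\mathcal Y$ of size $n$, with simplex $\Delta_{\mathcal Y}$. A target loss is a continuous map $\ell:\mathcal R\to\mathbb R_+^{\mathcal Y}$ on a compact metric space of reports. We write $\gamma(p)=\arg\min_r\langle p,\ell(r)\rangle$ and $\gamma_r=\{p:r\in\gamma(p)\}$. The target is *discrete* if $2\le|\mathcal R|<\infty$ and each report is uniquely optimal for some $p$.

**Surrogate problems.** A surrogate is any Borel map $L:\mathbb R^d\to\mathbb R^{\mathcal Y}_+$. It is *convex* if each coordinate is convex, and *polyhedral* if each coordinate is a maximum of finitely many affine functions. The number $m$ is as in Theorem 1. A *link* is a Borel map $\psi$ from $\mathbb R^d$ to the space $\Delta(\mathcal R)$ of distributions on $\mathcal R$. It is *deterministic* if its values are point masses. For $\pi\in\Delta(\mathcal R)$, let $\ell(\pi)=\mathbb E_{r\sim\pi}\ell(r)$.

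**Surrogate regret bounds.** For $p\in\mathbb R^{\mathcal Y}_+$, the Bayes risks are $\underline L(p)=\inf_u\langle p,L(u)\rangle$ and $\underline\ell(p)=\min_r\langle p,\ell(r)\rangle$. The conditional regrets are
$$R_L(u,p)=\langle p,L(u)\rangle-\underline L(p),\qquad R_\ell(\pi,p)=\langle p,\ell(\pi)\rangle-\underline\ell(p).$$
For a data distribution $\mathcal D$ with conditional label distributions $p_X$, let $R_L(h;\mathcal D)=\mathbb E\,R_L(h(X),p_X)$, and define $R_\ell(\psi\circ h;\mathcal D)$ likewise. We consider measurable hypotheses with finite surrogate regret.

A *regret transfer function* is a nondecreasing $\zeta:\mathbb R_+\to\mathbb R_+$ with $\lim_{\epsilon\to0}\zeta(\epsilon)=0$. A link *guarantees* $\zeta$ if $R_\ell(\psi\circ h;\mathcal D)\le\zeta(R_L(h;\mathcal D))$ for all $h$ and $\mathcal D$. As in [7], it is *consistent* if it guarantees some regret transfer function.

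### 2.1 Loss vectors and generic distributions

We work with loss vectors rather than reports. The *superprediction set* $S$ is the closed convex hull of $L(\mathbb R^d)+\mathbb R_+^{\mathcal Y}$. For $v\in S$, define
$$\rho(v,p)=\langle p,v\rangle-\underline L(p)\ge0,\qquad S(p)=\{v\in S:\rho(v,p)=0\}.$$
Thus $R_L(u,p)=\rho(L(u),p)$.

We use some standard facts [16, §§10, 13, 23, 25]. The function $\underline L$ is concave, positively homogeneous and continuous on $\mathbb R_+^{\mathcal Y}$, with superdifferential $S(p)$ at $p$. At a point of full support, it is differentiable exactly when $S(p)$ is a singleton, and this holds almost everywhere. The same facts, and the next observation, apply to $\ell$.

**Observation 1.** *Suppose $q$ has full support and $S(q)=\{v\}$. If $q_k\to q$, $v_k\in S$ and $\rho(v_k,q_k)\to0$, then $v_k\to v$.*

Indeed, the $v_k$ are nonnegative and $\langle q_k,v_k\rangle$ is bounded, so the sequence is bounded. Each limit point lies in $S(q)$.

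Call $q\in\Delta_{\mathcal Y}$ *generic* if it has full support and both Bayes risks are differentiable at $q$. The set $Q$ of generic distributions is dense. For $q\in Q$ and $r\in\gamma(q)$ we have $\ell(r)=\nabla\underline\ell(q)$. By homogeneity, the Bregman divergences are
$$D_L(p,q)=\rho(\nabla\underline L(q),p),\qquad D_\ell(p,q)=R_\ell(r,p).$$

**Definition 1 (Optimal transfer).** A pair $(a,b)\in\mathbb R_+^2$ is *admissible* if $D_\ell(p,q)\le a+bD_L(p,q)$ for all $p\in\Delta_{\mathcal Y}$ and $q\in Q$. Define
$$\zeta^*(\epsilon)=\inf\{a+b\epsilon:(a,b)\text{ admissible}\}.$$

This function is finite because $\ell$ is bounded. It is concave, nondecreasing and upper semicontinuous, and hence continuous on $\mathbb R_+$.

## 3 Upper Bound: An Optimal Link

We now construct the links of Theorem 1; proofs are in Appendix A. The construction has two steps:

1. Find loss vectors whose target report is dictated by a generic distribution. The desired bound holds for these by definition.
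2. Show that every loss vector dominates a mixture of at most $m$ such vectors, and mix their target reports.

The proof in [7] decomposes the label distribution over finitely many vertices, which requires polyhedrality. We instead decompose the loss vector, which is possible for every surrogate.

### 3.1 Anchors

**Definition 2 (Anchor).** An *anchor* is a pair $(v,r)\in S\times\mathcal R$ in the closure of $\{(\nabla\underline L(q),r):q\in Q,\ r\in\gamma(q)\}$.

By continuity, every anchor satisfies
$$R_\ell(r,p)\le\zeta^*(\rho(v,p))\qquad\text{for all }p\in\Delta_{\mathcal Y}.\tag{2}$$

**Lemma 1.** *For every extreme point $v$ of $S$, there is an $r\in\mathcal R$ such that $(v,r)$ is an anchor.*

### 3.2 From anchors to all reports

**Lemma 2.** *Every $v\in S$ is coordinatewise at least some convex combination of at most $m$ extreme points of $S$.*

For convex $L$, the point is that undominated faces of $S$ have dimension at most $d$, however many labels there are. This is related to the dimension lower bounds of Ramaswamy and Agarwal [15].

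By the two lemmas, for each $u$ we may choose anchors $(v_i,r_i)$, $i=1,\dots,m$, and a probability vector $\lambda$ such that
$$\sum_{i=1}^m\lambda_iv_i\le L(u),\qquad\lambda_1\ge1/m.\tag{3}$$
Let $\psi^*(u)$ output $r_i$ with probability $\lambda_i$, and let $\psi^\circ(u)=r_1$.

**Theorem 4 (Upper bound of Theorem 1).** *The choice in (3) can be made Borel in $u$, and then for all $h$ and $\mathcal D$,*
$$R_\ell(\psi^*\circ h;\mathcal D)\le\zeta^*(R_L(h;\mathcal D)),\qquad R_\ell(\psi^\circ\circ h;\mathcal D)\le\zeta^*(m\,R_L(h;\mathcal D)).$$

## 4 Lower bound

The bound for $\psi^*$ cannot be improved, because every consistent link must reproduce the anchors in the limit. Proofs are in Appendix B.

**Lemma 3.** *If $\psi$ is consistent and $(v,r)$ is an anchor, then there are reports $u_k$ with $L(u_k)\to v$ and $\ell(\psi(u_k))\to\ell(r)$.*

Since $\psi^*$ only mixes anchors, it inherits the guarantees of all consistent links.

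**Theorem 5 (Stronger version of the lower bound of Theorem 1).** *Let $\psi$ be any consistent link.*

1. *If $\psi$ guarantees the regret transfer $\zeta$, then $\zeta\ge\zeta^*$.*
2. *Fix $\mathcal D$ and a continuous, concave, nondecreasing $\xi:\mathbb R_+\to\mathbb R_+$. If $R_\ell(\psi\circ h;\mathcal D)\le\xi(R_L(h;\mathcal D))$ for all $h$, then the same holds with $\psi^*$ in place of $\psi$.*

The second part covers, for example, concave bounds obtained under low-noise conditions: $\psi^*$ satisfies them without knowing the noise level. Also, concavity gives $\zeta^*(m\epsilon)\le m\zeta^*(\epsilon)$. Randomization can therefore improve the constant in a regret transfer, but never its order.

## 5 Unpacking the optimal transfer

We now evaluate $\zeta^*$ in several settings. Proofs are in Appendix C.

### 5.1 Linear transfers

For discrete targets, linearity can be checked on the decision boundaries alone.

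**Definition 3 (Simple tie, width).** A *simple tie* of a discrete target is a full-support $p\in\Delta_{\mathcal Y}$ with exactly two optimal reports $r,r'$. Its *width* is
$$\kappa(p)=\max\{c\ge0: c(\ell(r)-\ell(r'))=v-v'\text{ for some }v,v'\in S(p)\}.$$

**Theorem 6 (Stronger version of Theorem 2).** *For $\alpha>0$, the following are equivalent, where the third item applies when $\ell$ is discrete:*

1. *Some link guarantees $\zeta(\epsilon)=\alpha\epsilon$.*
2. *The function $\alpha\underline L-\underline\ell$ is concave on $\Delta_{\mathcal Y}$.*
3. *Every simple tie has width at least $1/\alpha$.*

*If these hold, then $\psi^\circ$ guarantees $\zeta(\epsilon)=m\alpha\epsilon$. For each $d$, there are a polyhedral $L$ on $\mathbb R^d$ and a discrete $\ell$ for which they hold with $\alpha=1$, but no deterministic link has a constant below $d+1$.*

For a discrete target, the optimal constant is thus exactly $1/\inf_p\kappa(p)$. For hinge loss and 0-1 loss, the only tie has $S(p)$ equal to the segment from $(0,2)$ to $(2,0)$. Its width is $2$, so the optimal constant is $1/2$, and $\psi^\circ$ recovers the classical constant $1$.

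Conversely, suppose a convex surrogate has a unique minimizer at some simple tie $p$. Every minimizing sequence converges to it, so $S(p)$ is a single point and $\kappa(p)=0$. No link is then linear. This conclusion needs neither smoothness nor strong convexity.

Every polyhedral loss embeds a loss with finitely many reports, and the two have the same Bayes risk [6]. Theorem 6 applies with $\alpha=1$.

**Corollary 1.** *If a polyhedral surrogate on $\mathbb R^d$ embeds $\ell$, then some deterministic link guarantees $\zeta(\epsilon)=(d+1)\epsilon$.*

To compare with [7], let $\mathcal Y=\mathcal R=\{0,\delta,1\}$, $\ell(r)_y=|r-y|$ and $L(u)_y=|u-y|$. Corollary 1 gives the constant $2$. The constant $C_\ell H_L/\epsilon_\psi$ of [7] is at least $2/\delta$ for every consistent link, since in their notation $C_\ell=1$, $H_L\ge1$ and $\epsilon_\psi\le\delta/2$.

### 5.2 Prescribed links

The linear bound of [7] holds for every consistent deterministic link. Beyond polyhedral losses, the choice of link matters. Consider binary classification with
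$$L(u)_y=2-yu+\tfrac14(|u|-1)_+^2,\qquad y=\pm1.$$
Writing $t=p_{+1}-p_{-1}$, we have $\underline L(p)=2-|t|-t^2$, and a wrong report has target regret $|t|$. Under the sign link, a wrongly linked $u$ has surrogate regret at least $|t|$. Under the link that outputs $+1$ exactly when $u>1$, that regret is at least $t^2$, with equality for $u=1$ and $t>0$. The second link is consistent, but only has a square-root transfer.

The separation condition of [6, 7] does extend to all surrogates, if one measures distance between loss vectors.

**Proposition 1.** *Let $L$ be any surrogate, $\psi$ a deterministic link, and $\eta>0$. Suppose $\|L(u)-v\|_\infty\ge\eta$ whenever $p\in\Delta_{\mathcal Y}$, $v\in S(p)$ and $\psi(u)\notin\gamma(p)$. Then $\psi$ guarantees $\zeta(\epsilon)=C_\ell\epsilon/\eta$, where $C_\ell=\max_{r,r'}\|\ell(r)-\ell(r')\|_\infty$. If $L$ is polyhedral and $\ell$ is discrete, every consistent deterministic link satisfies the hypothesis for some $\eta>0$.*

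In particular, this recovers the linear bound of [7] for all such links.

### 5.3 Linear or square root

We call $\underline L$ *piecewise quadratic* if $\Delta_{\mathcal Y}$ is a finite union of polytopes on each of which $\underline L$ is a polynomial of degree at most two. This holds for polyhedral surrogates and for the binary squared hinge and Huber losses. It also holds whenever $L(u)_y=g(u)-\langle u,\phi_y\rangle+c_y$ with $g$ convex and piecewise linear-quadratic, since conjugation preserves that class [18, Theorem 11.14].

**Theorem 7 (Theorem 3 restated).** *Suppose $\ell$ is discrete, $\underline L$ is piecewise quadratic, and $\zeta^*(0)=0$. As $\epsilon\to0$, we have $\zeta^*(\epsilon)=\Theta(\epsilon)$ if $\inf_p\kappa(p)>0$, and $\zeta^*(\epsilon)=\Theta(\sqrt\epsilon)$ otherwise.*

For the upper bound, the subdifferential of $-\underline L$ has a piecewise polyhedral graph, so a polyhedral error bound turns consistency into a rate. For the lower bound, vanishing widths produce a tie at which two quadratic pieces have the same gradient.

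Intermediate exponents appear as soon as we only require the loss to be piecewise quadratic.

**Example 1.** Let $\mathcal Y=\{-1,0,+1\}$, $\mathcal R=\{-1,+1\}$ and $\ell(r)_y=\mathbf 1\{y=-r\}$. For $(u,w)\in\mathbb R^2$, let
$$L(u,w)_{\pm1}=(1\mp u)_++w^2,\qquad L(u,w)_0=(|u|-w)_+^2+(w-1)^2.$$
This surrogate is convex, and $\zeta^*(\epsilon)=\Theta(\epsilon^{2/3})$.

### 5.4 Infinite label sets

Our results already allow compact report sets. Now let $\mathcal Y$ be any standard Borel space. Assume $L(u)_y\in\mathbb R_+$ is convex in $u$, that $\ell(r)_y\in\mathbb R_+$ is bounded and continuous in $r$, and that both are Borel in $y$. We allow every conditional distribution $p$ with $\mathbb E_pL(u)_Y<\infty$ for all $u$. Call $(a,b)$ admissible if it is admissible for the restriction to every finite set of labels, and define $\zeta^*$ as before.

**Theorem 8.** *In this setting, Theorem 1 holds with $m=d+1$. Some link guarantees $\zeta(\epsilon)=\alpha\epsilon$ if and only if $\alpha\underline L-\underline\ell$ is concave on the finitely supported distributions.*

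In contrast, polyhedrality and consistency no longer imply a linear bound, even with compact labels and two affine pieces per label.

**Example 2.** Let $\mathcal Y=[-1,1]$, $\mathcal R=\{-1,+1\}$, $\ell(r)_y=(1-ry)/2$ and $L(u)_y=(y^2-uy)_+$. The sign link is consistent, and $\zeta^*(\epsilon)=\sqrt\epsilon$ for $0\le\epsilon\le1$.

## 6 Discussion

The best regret transfer of a surrogate for a given target depends only on its Bayes risk. For discrete targets, it is linear exactly when the surrogate Bayes risk has a kink of uniformly positive width along the target's decision boundaries. Polyhedrality together with consistency is one way to force this.

Several questions remain. Our links require the decomposition (3), and we make no claim that it can be computed efficiently when there are exponentially many labels. For deterministic links we determine the optimum only up to the factor $m$, which is tight in the worst case but may be loose for a particular problem. Finally, our regrets are measured against the Bayes optimal hypothesis. It would be useful to identify optimal links for restricted hypothesis classes.

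## A Omitted Proofs: Upper Bound

**Proof of Lemma 1.** By Straszewicz's theorem [16, Theorem 18.6], every extreme point of a closed convex set is a limit of exposed points. The set of anchors is closed and $\mathcal R$ is compact, so it suffices to treat an exposed point $v$.

Let $v$ be the unique minimizer of $\langle q,\cdot\rangle$ on $S$. Since $v+e_y\in S$ for each coordinate vector $e_y$, all $q_y$ are positive. Normalize $q$ to lie in $\Delta_{\mathcal Y}$, so that $S(q)=\{v\}$. Take generic $q_k\to q$ and $r_k\in\gamma(q_k)$. Observation 1 gives $\nabla\underline L(q_k)\to v$. For any limit point $r$ of the $r_k$, the pair $(v,r)$ is an anchor. ∎

**Proof of Lemma 2.** Call a point of $S$ *minimal* if no other point of $S$ is coordinatewise at most it. Let $w$ minimize the coordinate sum over the compact set $\{x\in S:x\le v\}$. Then $w$ is minimal. Let $F$ be the face of $S$ with $w$ in its relative interior [16, Theorem 18.2]. It is closed and convex.

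Every $x\in F$ is minimal. Indeed, $w=\theta x+(1-\theta)x'$ for some $x'\in F$ and $\theta\in(0,1)$, so lowering $x$ within $S$ would lower $w$ within $S$. Consequently $F$ has empty interior, and $\dim F\le n-1$. Also $F$ is bounded: otherwise it would contain a ray, whose direction is nonnegative because $F\subseteq\mathbb R_+^{\mathcal Y}$, contradicting minimality.

By the theorems of Minkowski and Carathéodory, $w$ is a convex combination of at most $\dim F+1$ extreme points of $F$. These are extreme points of $S$. It remains to show that $\dim F\le d$ when $L$ is convex.

In that case $L(\mathbb R^d)+\mathbb R_+^{\mathcal Y}$ is convex, so $S$ is its closure. Take any $x_0,\dots,x_{d+1}\in F$. For each $k$, choose $u_i^k$ with $L(u_i^k)\le x_i+\frac1k\mathbf 1$. These $d+2$ reports are affinely dependent. Hence there are probability vectors $a^k,b^k$ with disjoint supports such that
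$$u^k:=\sum_ia_i^ku_i^k=\sum_ib_i^ku_i^k.$$
Applying convexity to both representations gives, with a coordinatewise minimum,
$$L(u^k)\le\min\Big(\sum_ia_i^kx_i,\ \sum_ib_i^kx_i\Big)+\tfrac1k\mathbf 1.$$
Pass to a subsequence with $a^k\to a$ and $b^k\to b$. The limits still have disjoint supports. Since $S$ is closed, it contains $\min(\sum_i a_ix_i,\sum_i b_ix_i)$. Both arguments lie in $F$ and are therefore minimal, so they are equal. Thus $x_0,\dots,x_{d+1}$ are affinely dependent, and $\dim F\le d$. ∎

**Proof of Theorem 4.** We use the Arsenin–Kunugui theorem [10, Theorem 18.18]: a Borel subset of a product of Polish spaces whose sections are nonempty and $\sigma$-compact admits a Borel selection. Consider the tuples $(v;\lambda,(v_i,r_i)_{i\le m})$ that satisfy (3) with $v\in S$ in place of $L(u)$. They form a closed subset of a $\sigma$-compact Polish space. Each section over $v$ is nonempty by Lemmas 1 and 2. Composing a Borel selection with $L$ makes both links Borel.

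Fix $u$ and $p$. By (3), $\sum_i\lambda_i\rho(v_i,p)\le R_L(u,p)$. By (2), concavity and monotonicity,
$$R_\ell(\psi^*(u),p)=\sum_i\lambda_iR_\ell(r_i,p)\le\sum_i\lambda_i\zeta^*(\rho(v_i,p))\le\zeta^*(R_L(u,p)).$$
All $\rho(v_i,p)$ are nonnegative and $\lambda_1\ge1/m$, so $\rho(v_1,p)\le mR_L(u,p)$. Hence (2) also gives $R_\ell(\psi^\circ(u),p)\le\zeta^*(mR_L(u,p))$. Taking expectations and applying Jensen's inequality proves both bounds. ∎

## B Omitted Proofs: Lower Bound

**Proof of Lemma 3.** First let $v=\nabla\underline L(q)$ and $r\in\gamma(q)$, with $q$ generic. Choose $u_k$ with $R_L(u_k,q)\to0$. Observation 1 gives $L(u_k)\to v$. Consistency, applied to a distribution with a single feature value, gives $R_\ell(\psi(u_k),q)\to0$. The vectors $\ell(\psi(u_k))$ lie in the superprediction set of $\ell$. So Observation 1 for $\ell$ gives $\ell(\psi(u_k))\to\nabla\underline\ell(q)=\ell(r)$. A diagonal argument extends the claim to all anchors. ∎

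**Proof of Theorem 5.** *Part 1.* Let $K\subseteq\mathbb R_+^2$ be the convex hull of the pairs $(D_L(p,q),D_\ell(p,q))$, for $p\in\Delta_{\mathcal Y}$ and $q\in Q$. Taking $p=q$ shows that $(0,0)\in K$. The function
$$g(\epsilon)=\sup\{t:(s,t)\in K,\ s\le\epsilon\}$$
is finite, nonnegative, nondecreasing and concave. Fix $\epsilon>0$. A supporting line $s\mapsto a+bs$ of $g$ at $\epsilon$ has $b\ge0$ and $a\ge g(0)\ge0$, and lies above $K$. So $(a,b)$ is admissible, and $\zeta^*(\epsilon)\le g(\epsilon)$.

By Carathéodory's theorem, any $(s,t)\in K$ is a mixture of three pairs coming from some $(p_i,q_i)$. Let $\mathcal D$ have three feature values, with the mixture weights as probabilities and the $p_i$ as conditional distributions. At the $i$th value, let $h_k$ use the $k$th report that Lemma 3 provides for an anchor $(\nabla\underline L(q_i),r_i)$ with $r_i\in\gamma(q_i)$. Then
$$\big(R_L(h_k;\mathcal D),\,R_\ell(\psi\circ h_k;\mathcal D)\big)\to(s,t).$$
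If $s<\epsilon$, it follows that $t\le\zeta(\epsilon)$. Hence $g(\epsilon')\le\zeta(\epsilon)$ for all $\epsilon'<\epsilon$. As $g$ is continuous on $(0,\infty)$, we obtain $\zeta^*(\epsilon)\le g(\epsilon)\le\zeta(\epsilon)$. Letting $\epsilon\to0$ gives $\zeta^*(0)=0$.

*Part 2.* The function $\xi$ is the infimum of its affine majorants $s\mapsto a+bs$ with $b\ge0$, so it suffices to treat one of them. Choose reports $u_1,u_2,\dots$ whose pairs $(L(u_j),\ell(\psi(u_j)))$ are dense among all such pairs. Define the bounded continuous functions
$$f_j(p)=R_\ell(\psi(u_j),p)-bR_L(u_j,p).$$
Let $h_N(x)$ be the first of $u_1,\dots,u_N$ that maximizes $f_j(p_x)$. The assumed bound for $h_N$ gives $\mathbb E\max_{j\le N}f_j(p_X)\le a$. By monotone convergence, $\mathbb E\sup_jf_j(p_X)\le a$.

By Lemma 3 and density, $\sup_jf_j(p)\ge R_\ell(r,p)-b\rho(v,p)$ for every anchor $(v,r)$. Averaging over the anchors in (3) gives, for every $u$,
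$$\sup_jf_j(p)\ge R_\ell(\psi^*(u),p)-bR_L(u,p).$$
Set $u=h(X)$ and $p=p_X$, and take expectations. ∎

## C Omitted Proofs: Evaluating the Optimal Transfer

### C.1 Linear transfers

**Proof of Theorem 6.** Let $f=\alpha\underline L-\underline\ell$. It is continuous and positively homogeneous, so it is concave on $\Delta_{\mathcal Y}$ exactly when it is concave on $\mathbb R_+^{\mathcal Y}$.

*Items 1 and 2 are equivalent.* By Theorems 4 and 5, item 1 holds exactly when $(0,\alpha)$ is admissible. This says that
$$f(p)\le\langle p,\nabla f(q)\rangle\qquad\text{for all }p\in\Delta_{\mathcal Y},\ q\in Q.\tag{4}$$
By homogeneity, $f(q)=\langle q,\nabla f(q)\rangle$, so concavity implies (4). Conversely, averaging (4) gives
$$\theta f(p)+(1-\theta)f(p')\le f(\theta p+(1-\theta)p')$$
whenever the mixture is generic. If $p,p'$ have full support, an arbitrarily small common translation makes the mixture generic. Continuity then gives the inequality for all $p,p'$.

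*Item 2 implies item 3.* At a simple tie $p$, the superdifferential of $\underline\ell$ is the segment $[\ell(r),\ell(r')]$. The superdifferential $\partial f(p)$ is nonempty because $p$ has full support. The sum rule [16, Theorem 23.8] gives $\alpha S(p)=\partial f(p)+[\ell(r),\ell(r')]$. Hence $\kappa(p)\ge1/\alpha$.

*Item 3 implies item 2.* Each report is uniquely optimal somewhere, so the vectors $\ell(r)$ are distinct and no three are collinear. Three-way ties therefore lie in finitely many linear subspaces of codimension two. For almost every pair of full-support distributions, the segment between them avoids these subspaces and has untied endpoints. By continuity, it suffices to prove concavity along such a segment.

Let $z$ be its direction. The segment contains finitely many ties, all simple. Between ties, $\underline\ell$ is affine and so $f$ is concave. At a tie $p$, the slope of $\underline\ell$ drops by $|\langle z,\ell(r)-\ell(r')\rangle|$. The slope of $\underline L$ drops by
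$$\max_{v,v'\in S(p)}\langle z,v-v'\rangle\ge\kappa(p)\,|\langle z,\ell(r)-\ell(r')\rangle|.$$
As $\alpha\kappa(p)\ge1$, the slope of $f$ does not increase at $p$. Thus $f$ is concave on the segment.

*Deterministic links.* The constant $m\alpha$ follows from Theorem 4. For tightness, let $\ell$ be 0-1 loss on $d+1$ labels. Identify $\mathbb R^d$ with $\{u\in\mathbb R^{d+1}:\sum_ju_j=1\}$, and set
$$L(u)_y=\sum_j(u_j)_+-u_y.$$
This loss is nonnegative and polyhedral, and
$$\langle p,L(u)\rangle\ge(1-\max_yp_y)\sum_j(u_j)_+\ge1-\max_yp_y.$$
Equality holds at the coordinate vector of a most likely label, so $\underline L=\underline\ell$. Suppose a deterministic link maps the uniform vector $u$ to $r$. Let $p$ be uniform on the other $d$ labels. Then $R_\ell(r,p)=1/d$, while $R_L(u,p)=1/d-1/(d+1)$. Their ratio is $d+1$. ∎

### C.2 Prescribed links

**Proof of Proposition 1.** We use a perturbation argument in the style of Brøndsted and Rockafellar [3]. Fix $u$, $p$ and $0<\eta'<\eta$. Let $q$ minimize the continuous, coercive, convex function
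$$q\mapsto R_L(u,q)+\eta'\|q-p\|_1$$
over $\mathbb R_+^{\mathcal Y}$. Comparing with its value at $p$ gives $\eta'\|q-p\|_1\le R_L(u,p)$.

The first-order condition gives some $v\in S(q)$ with $\|L(u)-v\|_\infty\le\eta'$. If $q\ne0$, the hypothesis applied to $q/\|q\|_1$ shows that $R_\ell(\psi(u),q)=0$. This is also true if $q=0$. The function $R_\ell(r,\cdot)=\max_{r'}\langle\cdot,\ell(r)-\ell(r')\rangle$ is $C_\ell$-Lipschitz for $\|\cdot\|_1$. Therefore
$$R_\ell(\psi(u),p)\le C_\ell\|q-p\|_1\le (C_\ell/\eta')R_L(u,p).$$
Let $\eta'\to\eta$ and take expectations.

Now let $L$ be polyhedral, $\ell$ discrete and $\psi$ consistent. Then $S$ is a polyhedron, so only finitely many pairs $(S(p),\gamma(p))$ occur. Choose one representative $p$ for each. By consistency, there is $\eta_p>0$ with $R_L(u,p)\ge\eta_p$ whenever $\psi(u)\notin\gamma(p)$. For such $u$ and any $v\in S(p)$,
$$\|L(u)-v\|_\infty\ge\langle p,L(u)-v\rangle=R_L(u,p)\ge\eta_p.$$
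Take $\eta$ to be the least $\eta_p$. ∎

### C.3 Linear or square root

**Proof of Theorem 7.** Cut $\Delta_{\mathcal Y}$ by the hyperplanes defining the quadratic pieces, and by all tie hyperplanes $\langle p,\ell(r)-\ell(r')\rangle=0$. Call the resulting closed full-dimensional polytopes *cells*. On a cell $C$, the function $\underline L$ is quadratic. The relative interior of $C$ consists of generic points sharing one optimal report $r$. There, $\nabla\underline L$ has a continuous extension $v_C$ to all of $C$. For each $x\in C$, we have $v_C(x)\in S(x)$, and $(v_C(x),r)$ is an anchor.

*A square-root upper bound.* Identify the affine hull of $\Delta_{\mathcal Y}$ with $\mathbb R^{n-1}$. Let $f$ equal $-\underline L$ on $\Delta_{\mathcal Y}$ and $+\infty$ elsewhere. The subdifferential of a convex piecewise linear-quadratic function has a graph that is a finite union of polyhedra [18, Proposition 12.30]. Write the graph of $\partial f$ as $\bigcup_jG_j$.

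Fix a cell $C\subseteq\gamma_r$, and let $f_C$ be the quadratic that agrees with $f$ on $C$. As $\nabla f_C$ is affine, $P=\Delta_{\mathcal Y}\times\nabla f_C(C)$ is a polytope. We claim that
$$(p,z)\in P\cap G_j\quad\Longrightarrow\quad R_\ell(r,p)=0.\tag{5}$$
Write $z=\nabla f_C(x)$ with $x\in C$, and take $q_k\to x$ in the relative interior of $C$. Then
$$0\le\lim_kD_L(p,q_k)=f(p)-f(x)-\langle z,p-x\rangle\le0,$$
where the last inequality uses $z\in\partial f(p)$. Thus $R_\ell(r,p)\le\zeta^*(D_L(p,q_k))\to0$, proving (5).

Now take a generic $q\in C$ and any $p\in\Delta_{\mathcal Y}$. Put $z=\nabla f_C(q)$ and $\delta=D_L(p,q)$. Let $p'$ minimize $D_L(\cdot,q)+\frac12\|\cdot-p\|_2^2$ over $\Delta_{\mathcal Y}$. Comparing with the value at $p$ gives $\|p'-p\|_2\le\sqrt{2\delta}$, and the first-order condition gives $z+p-p'\in\partial f(p')$. So $(p,z)\in P$ is within distance $2\sqrt\delta$ of some $G_j$.

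Since $P$ is compact, there is $\delta_0>0$, independent of $p$ and $q$, such that this $G_j$ meets $P$ whenever $\delta<\delta_0$. Hoffman's bound [9] says that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Hence $(p,z)$ is within $O(\sqrt\delta)$ of $P\cap G_j$. By (5) and Lipschitz continuity, $D_\ell(p,q)=R_\ell(r,p)=O(\sqrt\delta)$. For $\delta\ge\delta_0$, the same estimate holds because $\ell$ is bounded.

There are finitely many cells, so $D_\ell\le M\sqrt{D_L}$ for a single constant $M$. The tangent lines of $M\sqrt\epsilon$ are then admissible, and $\zeta^*(\epsilon)\le M\sqrt\epsilon$.

*Widths bounded away from zero.* Theorem 6 gives $\zeta^*(\epsilon)=O(\epsilon)$. The target has at least two reports, so $D_\ell$ and $\zeta^*$ are not identically zero. Concavity gives $\zeta^*(\epsilon)=\Omega(\epsilon)$.

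*Vanishing widths.* Take simple ties $p_k$ with $\kappa(p_k)\to0$. A simple tie between $r$ and $r'$ lies in a common facet $W$ of two cells $C\subseteq\gamma_r$ and $C'\subseteq\gamma_{r'}$. This is clear for ties lying on only one of the cutting hyperplanes, and follows for the others by taking limits. Pass to a subsequence along which $C,C',W$ are fixed and $p_k\to x\in W$.

The two quadratics agree on $W$, so their first-order expansions at $p_k$ agree on $W$. Thus $v_C(p_k)-v_{C'}(p_k)$ is orthogonal to the linear span of $W$, which is $(\ell(r)-\ell(r'))^\perp$. The difference therefore equals $c_k(\ell(r)-\ell(r'))$ for some $c_k$. Both vectors lie in $S(p_k)$, so $|c_k|\le\kappa(p_k)$. In the limit, $v_C(x)=v_{C'}(x)$.

Fix $x'$ in the relative interior of $C'$, and let $x_\theta=(1-\theta)x+\theta x'$. Then $R_\ell(r,x_\theta)=c\theta$, where $c=R_\ell(r,x')>0$. Moreover, $\rho(v_{C'}(x),x_\theta)$ is the Taylor remainder of a quadratic, so it is at most $M'\theta^2$ for some $M'>0$. Applying (2) to the anchor $(v_C(x),r)$ gives
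$$c\theta\le\zeta^*(M'\theta^2)\qquad\text{for all }\theta\in[0,1].$$
Hence $\zeta^*(\epsilon)=\Omega(\sqrt\epsilon)$. ∎

**Proof for Example 1.** Write $x=p_0$ and $t=p_{+1}-p_{-1}$. A wrong report has target regret $|t|$, and by symmetry we may take $t>0$. Expanding the loss gives
$$\langle p,L(u,w)\rangle\ge1-x^2-\Phi(u,w),\qquad\Phi(u,w)=tu-(w-x)^2-x(|u|-w)_+^2,$$
with equality when $|u|\le1$. If $u\le0$, then $\Phi\le0$. On the other hand,
$$\Phi(\sqrt t,x)=t^{3/2}-x(\sqrt t-x)_+^2\ge\tfrac{23}{27}t^{3/2}.$$
By Jensen's inequality, the sign link guarantees $(27\epsilon/23)^{2/3}$. Theorem 5 gives $\zeta^*(\epsilon)=O(\epsilon^{2/3})$.

For the lower bound, take $0<t\le1/4$ and $x=\sqrt t$. Using $u\le x+(w-x)+(|u|-w)_+$ and completing two squares,
$$\Phi\le tx+\frac{t^2}4+\frac{t^2}{4x}\le2t^{3/2}.$$
Since $\Phi(0,x)=0$, the report $(0,x)$ has surrogate regret at most $2t^{3/2}$. The same holds after exchanging $p_{+1}$ and $p_{-1}$. Any link has target regret at least $t/2$ on one of these two distributions. Theorem 4 gives $\zeta^*(2t^{3/2})\ge t/2$. ∎

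### C.4 Infinite label sets

We use the conjugate formula for convex integrals [17, Theorem 23]. If $F_y:\mathbb R^d\to\mathbb R$ is convex, $F_Y(u)$ is integrable for every $u$, and $F=\mathbb E F_Y$, then
$$F^*(0)=\min\{\mathbb E\,F_Y^*(g_Y): g_Y\text{ integrable},\ \mathbb E g_Y=0\}.\tag{6}$$

**Proof of Theorem 8.** *Finitely supported distributions.* For each $u$, consider the constraints
$$R_\ell(\pi,p)\le a+bR_L(u,p)\tag{7}$$
on $\pi\in\Delta(\mathcal R)$, indexed by admissible $(a,b)$ and finitely supported $p$. Any finitely many of them involve only finitely many labels, so they can be satisfied by Theorem 4. Each constraint is closed in $(u,\pi)$, since finite convex functions are continuous. As $\Delta(\mathcal R)$ is weakly compact, all the constraints can be satisfied at once. The selection theorem in Appendix A gives a Borel choice $\pi=\psi^*(u)$. The same argument on $\mathcal R$, with $(d+1)b$ in place of $b$, gives $\psi^\circ$.

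*General distributions.* Fix an allowed $p$, a report $u$, and $\pi\in\Delta(\mathcal R)$. Apply (6) with $F_y=L(\cdot)_y$, let $g$ attain the minimum, and put $c_y=-F_y^*(g_y)$. Then $\mathbb E_pg_Y=0$ and $\mathbb E_pc_Y=\underline L(p)$. Moreover,
$$L(u')_y\ge\langle g_y,u'\rangle+c_y\qquad\text{for all }u'.$$
In particular $c_y\le L(0)_y$, so $c_Y$ is integrable.

Let $r$ be optimal for $p$. The mean of an integrable finite-dimensional random vector lies in the convex hull of its values on any set of full measure. So some finitely supported $p'$ gives the same means as $p$ to
$$g_Y,\quad c_Y,\quad L(u)_Y,\quad\ell(\pi)_Y,\quad\ell(r)_Y.$$
The affine minorants give $\underline L(p')\ge\underline L(p)$, and the report $r$ gives $\underline\ell(p')\le\underline\ell(p)$. Therefore
$$R_L(u,p')\le R_L(u,p),\qquad R_\ell(\pi,p')\ge R_\ell(\pi,p).$$
Thus (7) and its deterministic version extend to every allowed $p$. Taking expectations, and then the infimum over $(a,b)$, proves both upper bounds.

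*Optimality and linearity.* The proof of Theorem 5, part 1, applies with $K$ the convex hull of the Bregman pairs from all finite label sets. Hence the constant $\alpha$ is achievable exactly when $(0,\alpha)$ is admissible. By the proof of Theorem 6, this means that $\alpha\underline L-\underline\ell$ is concave on the simplex of every finite label set. ∎

**Proof for Example 2.** Let $t=\mathbb E_pY$. A wrong report has target regret $|t|$. We have
$$y^2-uy\le L(u)_y\le(y-u/2)^2.$$
Taking $u=2t$ gives $\underline L(p)\le\mathbb EY^2-t^2$. If $ut\le0$, the expected loss of $u$ is at least $\mathbb EY^2$, so its regret is at least $t^2$. By Jensen's inequality, the sign link guarantees $\sqrt\epsilon$.

Conversely, for $0<s\le1$, the report $u=-s$ has zero loss on the label $-s$. Every consistent link must therefore map it to $-1$ with probability one. On the point mass at $t\in(0,1]$, this report has target regret $t$ and surrogate regret $t^2+st$. Applying this to $\psi^*$ and letting $s\to0$ gives $\zeta^*(t^2)\ge t$. ∎
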